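# THE COST OF DIFFERENCING IN NONPARAMETRIC REGRESSION WITH KNOWN HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A difference-based estimator of the residual variance compares only neighboring observations, and pays for this in degrees of freedom. We ask how large the payment must be when the error variances are known up to a common factor but are otherwise arbitrary. Let $G$ be the graph of pairs that may be compared and $\alpha$ its independence number. For uncorrelated errors, a suitable nonnegative combination of squared differences always keeps at least $n-\alpha$ Satterthwaite degrees of freedom, and no larger number can be guaranteed. For normal errors the same number governs all estimators: the minimax relative squared error, at the worst variances, tends to $2/(n-\alpha+2)$ as the permitted increments of the mean along $G$ shrink relative to the noise. On a large $d$-dimensional grid with a large comparison radius, the worst-case cost is asymptotically $2^d\Delta$ times the homoscedastic cost, where $\Delta$ is the sphere packing density. The bound $\alpha$ extends to diagonally dominant conditional autoregressions on $G$ with nonnegative coefficients. For finitely dependent errors on a line we find its exact replacement.

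**Key words and phrases:** Degrees of freedom, difference-based estimator, heteroscedasticity, independence number, minimax risk, sphere packing.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the mean function $f$ is unknown and the errors have mean zero and covariance matrix $\sigma^2\Sigma$. The matrix $\Sigma$ is known and $\sigma^2$ is to be estimated. If $f$ were known, there would be $n$ degrees of freedom for this purpose. Difference-based estimators eliminate $f$ by comparing nearby observations, and lose some of them. We call the number lost the *cost of differencing*.

Much is known when $\Sigma=I$. Following Rice (1984), Hall, Kay, and Titterington (1990) found the best difference sequence of order $m$. Its asymptotic variance under normal errors is $2\sigma^4\{1+1/(2m)\}/n$, which corresponds to a cost of $n/(2m+1)$. Dai, Tong, and Tong (2022) obtained the constants for sequences that annihilate polynomials. Hall, Kay, and Titterington (1991) and Munk et al. (2005) treated grids in higher dimensions. Müller, Schick, and Wefelmeyer (2003) and Tong and Wang (2005) used weighted sums of squared pairwise differences. Rates of convergence under random designs are studied by Shen et al. (2020), Aronow and Lopatto (2026), and Dobriban et al. (2026). Variance estimators built on graphs appear in Padilla (2022), who studies rates, and in Bai et al. (2026), who study bias in stratified experiments.

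The work closest to ours is Zhou, Cheng, Wang, and Tong (2015). They allowed a known $\Sigma\ne I$, applied one difference sequence along the whole sample, and chose it by minimizing the asymptotic mean squared error (MSE). This leaves open how much of the resulting loss is forced by heteroscedasticity. If the weights may vary with position, how costly can known variances make differencing?

We answer this for every sample size and every choice of neighbors. For uncorrelated errors, the worst-case cost is the largest number of observations of which no two are neighbors. On a line this is $\lceil n/(m+1)\rceil$, and it can be achieved by pooling weighted sample variances from blocks. In general blocks are not enough, and the upper bound rests on an inequality satisfied by the optimal weights. To our knowledge, no sharp bound of this kind was available for general designs, even when $\Sigma=I$.

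Section 2 gives the results for uncorrelated and correlated errors, and a minimax theorem over all estimators under normality. Section 3 applies them to grids, repeated measurements, and partially linear models. Section 4 discusses limitations, and the proofs are collected in Section 5.

## 2. Main Results

Write (1.1) as $\boldsymbol Y=\boldsymbol f+\boldsymbol\varepsilon$, with $f_i=f(x_i)$. Let $G$ be a simple graph on $\{1,\ldots,n\}$ whose edge set $\mathcal E$ lists the unordered pairs $ij$ that may be compared. A set of vertices is independent if it contains no edge, and $\alpha=\alpha(G)$ is the largest size of such a set. Differencing of order $m$ on a line corresponds to the graph $G_m$ with edges $0<|i-j|\le m$, for which $\alpha=\lceil n/(m+1)\rceil$.

The first of the following conditions is in force throughout. The others are used only where they are named.

**Assumption 1:** $\Sigma$ is known and positive definite, and $G$ has at least one edge.

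**Assumption 2:** For a given $\eta>0$, $(f_i-f_j)^2\le\eta\,\mathrm{var}(Y_i-Y_j)$ for all $ij\in\mathcal E$.

**Assumption 3:** Either the errors are independent with $E(\varepsilon_i^4)\le\gamma\{\mathrm{var}(\varepsilon_i)\}^2$ for some $\gamma\ge3$, or they are jointly normal, in which case $\gamma=3$.

Let $\mathcal A$ be the space of symmetric matrices $A$ such that

$$\boldsymbol Y^TA\boldsymbol Y=\sum_{ij\in\mathcal E}a_{ij}(Y_i-Y_j)^2$$

for real weights $a_{ij}$, and let $\mathcal A_+$ be the cone on which all $a_{ij}\ge0$. Equivalently, a symmetric $A$ lies in $\mathcal A$ if $A\boldsymbol 1=0$ and $A_{ij}=0$ for distinct nonadjacent $i,j$. For $G=G_m$, therefore, $\mathcal A$ covers every difference sequence of order $m$, whether or not it varies with position.

For normal errors and a constant mean, $\boldsymbol Y^TA\boldsymbol Y/\mathrm{tr}(A\Sigma)$ is unbiased with variance $2\sigma^4/\nu(A)$, where

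$$\nu(A)=\frac{\{\mathrm{tr}(A\Sigma)\}^2}{\mathrm{tr}\{(A\Sigma)^2\}}$$

is the number of degrees of freedom of Satterthwaite (1946). With maxima taken over nonzero matrices, define the costs

$$L=n-\max_{A\in\mathcal A}\nu(A),\qquad L_+=n-\max_{A\in\mathcal A_+}\nu(A).$$

As in Rao (1971), it is convenient to work with a Frobenius norm. Put

$$\ell(A)=\|I-\Sigma^{1/2}A\Sigma^{1/2}\|_F^2=n-2\,\mathrm{tr}(A\Sigma)+\mathrm{tr}\{(A\Sigma)^2\}. \tag{2.1}$$

Since $\min_t\ell(tA)=n-\nu(A)$, we have $L=\min_{\mathcal A}\ell$ and $L_+=\min_{\mathcal A_+}\ell$. The function $\ell$ is strictly convex, so it has a unique minimizer $A_*$ on $\mathcal A_+$. Because $\ell(tA_*)$ is least at $t=1$,

$$\mathrm{tr}(A_*\Sigma)=\mathrm{tr}\{(A_*\Sigma)^2\}=n-L_+. \tag{2.2}$$

Our estimator is $\hat\sigma_*^2=\boldsymbol Y^TA_*\boldsymbol Y/(n-L_+)$. It is never negative.

### 2.1. Uncorrelated errors

Let $\Sigma=\mathrm{diag}(c_1,\ldots,c_n)$. Write $w_i=1/c_i$, $W_i=w_i+\sum_{j:ij\in\mathcal E}w_j$ and $x_+=\max(x,0)$. Let $D$ be the maximum degree of $G$.

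**Theorem 1.** *Let $\Sigma$ be diagonal.*

*(a) The equations*

$$2w_iu_i+\sum_{j:ij\in\mathcal E}w_j(u_i+u_j)_+=1,\qquad i=1,\ldots,n, \tag{2.3}$$

*have a unique solution. The weights of $A_*$ are $a_{ij}=w_iw_j(u_i+u_j)_+$, and $L_+=2\sum_iw_iu_i$.*

*(b) For all $c_1,\ldots,c_n>0$,*

$$\sum_{i=1}^n\frac{w_i}{W_i}\le L\le L_+\le\alpha(G). \tag{2.4}$$

*(c) For every $\rho\ge1$ there are variances with $\max_ic_i/\min_ic_i\le\rho$ and $L\ge\alpha\rho/(\rho+D)$. Hence*

$$\sup_{c_1,\ldots,c_n}L=\sup_{c_1,\ldots,c_n}L_+=\alpha(G).$$

Thus negative weights bring no gain in the worst case. Pooling over blocks of mutually adjacent vertices costs one degree of freedom per block, which can exceed $\alpha$. On a cycle of length five, for example, blocks cost at least 3, whereas $\hat\sigma_*^2$ costs at most 2.

Two features of Theorem 1 have precedents. Weights of the form in (a) are familiar from quadratically regularized optimal transport (Blondel, Seguy, and Rolet (2018), Nutz (2024)). The inequality between the two ends of (2.4) is a lemma of Mannor and Shamir (2011), and for equal $w_i$ it is the Caro–Wei bound.

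That lemma does not control $L$, which can be of larger order than the left side of (2.4). Take a star with $s$ leaves, with $w_i=1$ at the center and $w_i=s^{-1/2}$ at the leaves. The left side is at most $1+\sqrt s$. By symmetry the optimal weights have a common value $a$, and the diagonal terms of (2.1) give $L\ge s(1-a\sqrt s)^2+(1-as)^2\ge(\sqrt s-1)^2/2$.

For comparison, suppose that one sequence of order $m$ is used along the line, as in Zhou et al. (2015). Then $A_{ii}$ is constant for $m<i\le n-m$, and lies between zero and that constant otherwise. Hence, whichever sequence is chosen,

$$\nu(A)\le\frac{(\sum_iA_{ii}c_i)^2}{\sum_iA_{ii}^2c_i^2}\le\frac{(\sum_{i=1}^nc_i)^2}{\sum_{i=m+1}^{n-m}c_i^2}. \tag{2.5}$$

This tends to 1 when a single interior $c_i$ tends to infinity. For the independent exponential $c_i$ of their first simulation, it is $n/2+o_p(n)$ whenever $m/n\to0$. Theorem 1 guarantees $n-\lceil n/(m+1)\rceil$ in both cases.

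### 2.2. Correlated errors

Let $\mathcal C(G)$ be the class of covariance matrices whose inverse $Q=\Sigma^{-1}$ satisfies

$$Q_{ij}\le0\ \text{ for }ij\in\mathcal E,\qquad Q_{ij}=0\ \text{ for all other }i\ne j,\qquad \sum_jQ_{ij}\ge0\ \text{ for all }i.$$

For normal errors, these are the conditional autoregressions on $G$ (Besag (1974)) whose coefficients at each site are nonnegative and sum to at most one. The class contains all positive diagonal matrices. For $G=G_m$ it also contains the autoregressive matrices $(\phi^{|i-j|})$ with $0\le\phi<1$.

**Theorem 2.** *If $\Sigma\in\mathcal C(G)$, then $L_+\le\alpha(G)$. Hence the suprema of $L$ and $L_+$ over $\mathcal C(G)$ both equal $\alpha(G)$.*

Some restriction on the correlation is needed. Finite-range dependence, a common model in this literature (see Tecuapetla-Gómez and Munk (2017)), can cost more.

**Theorem 3.** *Let $G=G_m$ and let $b\ge0$ be an integer. Write $n=q(m+b+1)+r$ with integers $q\ge0$ and $1\le r\le m+b+1$. The supremum of $L$ over all positive definite $\Sigma$ with $\Sigma_{ij}=0$ for $|i-j|>b$ equals*

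$$n-qm-\min(r-1,m).$$

For fixed $m$ and $b$, the worst-case fraction of the sample that is lost therefore tends to $(b+1)/(m+b+1)$.

### 2.3. Mean squared error and minimax risk

We now let the mean vary, and admit estimators that need not be local or quadratic. For normal errors, define

$$R(\eta,\Sigma)=\inf_{\tilde\sigma^2}\ \sup_{(\boldsymbol f,\sigma)}E\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2.$$

The infimum is over all measurable estimators, which may depend on $\Sigma$, $G$ and $\eta$. The supremum is over all $\boldsymbol f$ and $\sigma>0$ that satisfy Assumption 2.

**Theorem 4.** *Let $k=n-\alpha(G)$.*

*(a) If $\Sigma\in\mathcal C(G)$ and Assumptions 2 and 3 hold, then the bias of $\hat\sigma_*^2$ lies in $[0,\eta\sigma^2]$, and*

$$\Big\{E\Big(\frac{\hat\sigma_*^2}{\sigma^2}-1\Big)^2\Big\}^{1/2}\le\Big(\frac{\gamma-1}{k}\Big)^{1/2}+\frac{2\eta^{1/2}}{k^{1/4}}+\eta.$$

*(b) For normal errors and every $\eta>0$,*

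$$\frac{2}{k+2}\le\sup_{\Sigma\ \mathrm{diagonal}}R(\eta,\Sigma)\le\sup_{\Sigma\in\mathcal C(G)}R(\eta,\Sigma)\le2\Big(\frac1{\sqrt{k+2}}+\eta\Big)^2.$$

*The upper bound holds for $\boldsymbol Y^TA_*\boldsymbol Y/(n-L_++2)$, which does not depend on $\eta$.*

As $\eta\to0$, both bounds in (b) tend to the minimax risk for a sample of exactly $n-\alpha$ normal observations with known mean.

In (a), the first term dominates when $\eta=o(k^{-1/2})$. Suppose, for instance, that $x_i=i/n$, $G=G_m$, $f$ is a fixed Lipschitz function, and the errors are independent with variances bounded away from zero. Then one can take $\eta=O(m^2/n^2)$, so $m=o(n^{3/4})$ suffices.

## 3. Applications

### 3.1. Regression on a grid

Index the observations by $i\in\{1,\ldots,N\}^d$, so that $n=N^d$. Fix a norm on $\mathbb R^d$, and join $i$ and $j$ when $0<\|i-j\|\le m$. Let $V$ be the volume of the unit ball, and let $\Delta$ be the greatest density of a packing of $\mathbb R^d$ by translates of this ball. Put $\lambda=n/(Vm^d)$.

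**Theorem 5.** *Let $\Sigma$ be diagonal, and let $m\to\infty$ and $m/N\to0$ with $d$ and the norm fixed.*

*(a) If the $c_i$ are independent draws from a fixed distribution with $E(1/c_i)<\infty$, then $E(L)\sim E(L_+)\sim\lambda$. This includes the homoscedastic case.*

*(b) The worst-case costs satisfy $\sup_\Sigma L=\sup_\Sigma L_+\sim2^d\Delta\lambda$.*

*(c) For every $\epsilon>0$ there are a constant $\rho$, independent of $m$ and $N$, and variances with $\max_ic_i/\min_ic_i\le\rho$ for which $\liminf L/\lambda\ge(1-\epsilon)2^d\Delta$.*

When $d=1$ and the norm is the absolute value, $\lambda=n/(2m)$. Under the random variances of (a), $\hat\sigma_*^2$ thus recovers to first order the cost found by Hall, Kay, and Titterington (1990), in contrast with (2.5). Parts (b) and (c) show that patterned variances are more harmful. The unfavorable pattern has patches of precise measurements at the centers of a densest packing.

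Pooling within blocks costs at least $\{2^d+o(1)\}\lambda$. Indeed, the unit cubes centered at the points of a block form a set of diameter at most $m+O(1)$, whose volume is at most $V\{m/2+O(1)\}^d$ by the isodiametric inequality. Table 1 compares the constants, using the packing densities in Rogers (1964), Hales (2005) and Viazovska (2017).

Table 1. Limiting cost in units of $\lambda$ for the Euclidean norm.

| $d$ | $\hat\sigma_*^2$, variances as in (a) | $\hat\sigma_*^2$, worst variances | Blocks, lower bound |
|---|---|---|---|
| 1 | 1 | 2 | 2 |
| 2 | 1 | $4\pi/\sqrt{12}\approx3.63$ | 4 |
| 3 | 1 | $8\pi/\sqrt{18}\approx5.92$ | 8 |
| 8 | 1 | $2\pi^4/3\approx64.9$ | 256 |

### 3.2. Repeated measurements

Suppose that $r_i$ observations are taken at $x_i$, with independent $N(0,\sigma^2)$ errors, and let $n'=\sum_ir_i$. Let $\bar{\boldsymbol Y}$ be the vector of site means and RSS the within-site sum of squares. Compute $A_*$ and $L_+$ from Theorem 1 with $w_i=r_i$, and set

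$$\hat\sigma^2_{\rm rep}=\frac{\mathrm{RSS}+\bar{\boldsymbol Y}^TA_*\bar{\boldsymbol Y}}{n'-L_+}.$$

The two terms in the numerator are independent, and $\mathrm{RSS}\sim\sigma^2\chi^2_{n'-n}$. By (2.2), at a constant mean the estimator is unbiased with variance

$$\frac{2\sigma^4}{n'-L_+}\le\frac{2\sigma^4}{n'-\alpha(G)}.$$

If sites are joined when they lie within distance $h$, then $\alpha(G)$ is at most the largest number of points of the design region at mutual distances greater than $h$. This packing number bounds the cost however the sites and replicates are allocated.

### 3.3. Partially linear model

Let $\boldsymbol Y=X\beta+\boldsymbol f+\boldsymbol\varepsilon$, where $X$ is a known $n\times p$ matrix. Let $P$ be the orthogonal projection onto the column space of $A_*^{1/2}X$, and put $A_X=A_*^{1/2}(I-P)A_*^{1/2}$. Then

$$\boldsymbol Y^TA_X\boldsymbol Y=\min_\beta\,(\boldsymbol Y-X\beta)^TA_*(\boldsymbol Y-X\beta),$$

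and the distribution of this statistic is free of $\beta$.

**Corollary 1.** *If $\Sigma\in\mathcal C(G)$ and $p<k=n-\alpha(G)$, then $\nu(A_X)\ge k-p$. Under Assumption 2, the bias of $\boldsymbol Y^TA_X\boldsymbol Y/\mathrm{tr}(A_X\Sigma)$ lies between $0$ and $2\eta\sigma^2k/(k-p)$.*

The bound on the cost thus rises by one for each regressor, with no condition on $X$.

## 4. Discussion

For uncorrelated errors with known relative variances, the worst-case cost of differencing is the independence number of the comparison graph. The estimator that meets this bound is found by a convex minimization in $n$ variables, and $\alpha(G)$ need not be computed to use it.

The results have three limitations. First, $\Sigma$ must be known, and we have not studied the effect of estimating it. Second, Theorem 4(b) concerns the worst $\Sigma$ and the mean class of Assumption 2. It does not say that our estimator is minimax for each fixed $\Sigma$. Third, our differences remove only local constants. We do not know the worst-case cost on a general graph when polynomials must be removed as well.

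## 5. Proofs

We use the theorem of Motzkin and Straus (1965), applied to the complement of $G$: for all $z_1,\ldots,z_n\ge0$,

$$\sum_iz_i^2+2\sum_{ij\in\mathcal E}z_iz_j\ge\frac1{\alpha(G)}\Big(\sum_iz_i\Big)^2. \tag{5.1}$$

**Proof of Theorem 1.** (a) The function

$$\Phi(u)=\sum_iw_i^2u_i^2+\frac12\sum_{ij\in\mathcal E}w_iw_j(u_i+u_j)_+^2-\sum_iw_iu_i$$

is continuously differentiable, strictly convex and coercive. The equations $\nabla\Phi=0$ are equivalent to (2.3), so the solution exists and is unique.

Let $A$ have the stated weights, and put $B=I-\Sigma^{1/2}A\Sigma^{1/2}$. By (2.3),

$$B_{ii}=2w_iu_i,\qquad B_{ij}=\sqrt{w_iw_j}\,(u_i+u_j)_+\quad\text{for }ij\in\mathcal E, \tag{5.2}$$

and the other entries vanish. With $e_i$ the coordinate vectors, the derivative of $\ell$ at $A$ is

$$\frac{\partial\ell}{\partial a_{ij}}=-2(e_i-e_j)^T\Sigma^{1/2}B\Sigma^{1/2}(e_i-e_j)=4\{(u_i+u_j)_+-(u_i+u_j)\}.$$

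This is nonnegative, and it is zero whenever $a_{ij}>0$. By convexity, $A=A_*$. Then (2.2) gives

$$L_+=\|B\|_F^2=\mathrm{tr}(B)=2\sum_iw_iu_i. \tag{5.3}$$

(b) Put $z_i=(B_{ii})_+$. We claim that

$$B_{ij}^2\ge z_iz_j\qquad\text{for }ij\in\mathcal E.$$

If $u_i\le0$ or $u_j\le0$, the right side is zero. Otherwise the claim follows from (5.2) and $(u_i+u_j)^2\ge4u_iu_j$. By (5.3), $0\le L_+\le\sum_iz_i$. Hence (5.1) yields

$$L_+=\|B\|_F^2\ge\sum_iz_i^2+2\sum_{ij\in\mathcal E}z_iz_j\ge\frac{(\sum_iz_i)^2}{\alpha}\ge\frac{L_+^2}{\alpha},$$

so $L_+\le\alpha$.

For the lower bound, take any $A\in\mathcal A$ and define $B$ from it in the same way. Since $A\boldsymbol 1=0$, we have $\sum_jB_{ij}\sqrt{w_j}=\sqrt{w_i}$. Only $i$ and its neighbors contribute to this sum, so the Cauchy–Schwarz inequality gives $w_i\le W_i\sum_jB_{ij}^2$. Dividing by $W_i$ and summing over $i$ gives $\ell(A)\ge\sum_iw_i/W_i$.

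(c) Let $S$ be an independent set of size $\alpha$. Take $w_i=\rho$ on $S$ and $w_i=1$ elsewhere. Then $W_i\le\rho+D$ for $i\in S$, and (2.4) gives the result. ∎

**Proof of Theorem 2.** Put $w=Q\boldsymbol 1$ and $A_0=Q-\mathrm{diag}(w)$. Then $A_0\in\mathcal A_+$, and in particular $A_0\succeq0$.

Suppose first that all $w_i>0$, and let $\Sigma_0=\mathrm{diag}(w)^{-1}$. Since $Q\succeq\Sigma_0^{-1}$, we have $\Sigma\preceq\Sigma_0$. Let $A_1$ be the optimal matrix of Theorem 1 for $\Sigma_0$. Put $A=A_0+A_1\in\mathcal A_+$ and

$$H=\Sigma^{-1}-A=\Sigma_0^{-1}-A_1.$$

Both $H\Sigma H$ and $H\Sigma_0H$ are positive semidefinite, so

$$\ell(A)=\mathrm{tr}(H\Sigma H\Sigma)\le\mathrm{tr}(H\Sigma H\Sigma_0)\le\mathrm{tr}(H\Sigma_0H\Sigma_0).$$

The last expression is the cost $L_+$ for $\Sigma_0$, which is at most $\alpha$.

If some $w_i=0$, apply this argument to $Q+tI$ and let $t\downarrow0$. The resulting matrices in $\mathcal A_+$ are bounded by (2.1), and any limit point has $\ell(A)\le\alpha$. The statement about suprema follows from Theorem 1(c). ∎

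**Proof of Theorem 3.** Put $k_b=qm+\min(r-1,m)$, and divide the positive integers into consecutive periods of length $m+b+1$.

For the upper bound on $L$, form a block from the first $m+1$ indices of each period, discarding indices beyond $n$. Distinct blocks are uncorrelated. On a nonempty block $J$ with covariance submatrix $\Sigma_J$, let $A$ equal

$$\Sigma_J^{-1}-\frac{\Sigma_J^{-1}\boldsymbol 1\boldsymbol 1^T\Sigma_J^{-1}}{\boldsymbol 1^T\Sigma_J^{-1}\boldsymbol 1},$$

and let all other entries of $A$ be zero. Then $A\in\mathcal A$ and $A\Sigma A=A$. So $A\Sigma$ is idempotent of rank $\sum_J(|J|-1)=k_b$, and $\nu(A)=k_b$.

For the lower bound, let $S\subset\{1,\ldots,n+b\}$ consist of the indices that are among the first $b+1$ of their period. Its complement $U$ has $k_b$ elements. Let $C$ be diagonal with entries $t^2$ on $S$ and 1 on $U$, where $0<t\le1$. Let $Z$ be the $n\times(n+b)$ matrix of $b$th forward differences. Then $\Sigma=ZCZ^T$ is positive definite, and $\Sigma_{ij}=0$ for $|i-j|>b$.

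For $A\in\mathcal A$, put $F=Z^TAZ$. This matrix is symmetric, with $F_{ij}=0$ for $|i-j|>m+b$. It annihilates polynomial sequences of degree at most $b$, because $Z$ maps them to constant vectors.

We claim that $F=0$ whenever the submatrices $F_{UU}$ and $F_{SU}$ vanish. If not, let $i$ be the first nonzero row of $F$. By symmetry, this row is supported on $S\cap[i,i+m+b]$, which has at most $b+1$ elements. A vector supported on at most $b+1$ points and orthogonal to all polynomials of degree at most $b$ is zero. This contradiction proves the claim.

By linearity and finite dimension, there is therefore a constant $M$, independent of $A$ and $t$, such that

$$|\mathrm{tr}(F_{SS})|\le M(\|F_{UU}\|_F+\|F_{SU}\|_F).$$

Put $s^2=\mathrm{tr}\{(A\Sigma)^2\}=\mathrm{tr}\{(FC)^2\}$ with $s\ge0$. Then $\|F_{UU}\|_F\le s$ and $\|F_{SU}\|_F\le s/t$. It follows that

$$|\mathrm{tr}(A\Sigma)|=|\mathrm{tr}(F_{UU})+t^2\,\mathrm{tr}(F_{SS})|\le s(\sqrt{k_b}+2Mt).$$

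Hence $L\ge n-(\sqrt{k_b}+2Mt)^2$. Let $t\to0$. ∎

**Proof of Theorem 4.** (a) Put $\nu=n-L_+\ge k$ and $A=A_*/\nu$. By (2.2), $\mathrm{tr}(A\Sigma)=1$ and $\mathrm{tr}\{(A\Sigma)^2\}=1/\nu$. The weights $a_{ij}$ of $A$ are nonnegative, so the relative bias $\mu=\boldsymbol f^TA\boldsymbol f/\sigma^2$ satisfies

$$0\le\mu\le\frac{\eta}{\sigma^2}\sum_{ij\in\mathcal E}a_{ij}\,\mathrm{var}(Y_i-Y_j)=\eta\,\mathrm{tr}(A\Sigma)=\eta. \tag{5.4}$$

Write

$$\hat\sigma_*^2-\sigma^2=(\boldsymbol\varepsilon^TA\boldsymbol\varepsilon-\sigma^2)+2\boldsymbol f^TA\boldsymbol\varepsilon+\mu\sigma^2. \tag{5.5}$$

For normal errors, the first term has variance $2\sigma^4/\nu$. For independent errors with kurtoses $\gamma_i\le\gamma$, its variance is

$$\sigma^4\Big\{\frac2\nu+\sum_i(\gamma_i-3)A_{ii}^2c_i^2\Big\}\le\frac{(\gamma-1)\sigma^4}{\nu},$$

since $\sum_iA_{ii}^2c_i^2\le1/\nu$ and $\gamma\ge3$. The eigenvalues of $A^{1/2}\Sigma A^{1/2}$ are at most $\nu^{-1/2}$, so the second term has variance

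$$4\sigma^2\boldsymbol f^TA\Sigma A\boldsymbol f\le4\sigma^4\mu\,\nu^{-1/2}.$$

Minkowski's inequality now gives (a).

(b) For normal errors, the two random terms in (5.5) are uncorrelated. With $\theta=\nu/(\nu+2)$,

$$\begin{aligned}E\Big(\frac{\theta\hat\sigma_*^2}{\sigma^2}-1\Big)^2&\le\theta^2\Big(\frac2\nu+\frac{4\mu}{\sqrt\nu}\Big)+(1-\theta-\theta\mu)^2\\&\le\frac2{\nu+2}+\frac{4\eta}{\sqrt{\nu+2}}+\eta^2.\end{aligned}$$

Since $\nu\ge k$, this proves the upper bound.

For the lower bound, let $S$ be an independent set of size $\alpha$ and $U$ its complement. Take $c_i=t^2$ on $S$ and $c_i=1$ on $U$. Fix $a>0$ and $M>1$, and let $\pi_a$ be the gamma distribution with shape $a$ and rate 1.

We bound the maximum risk from below by an integrated risk. Integrate $\tau=\sigma^{-2}$ against $\pi_a$ over $[1/M,M]$. Set $f_i=0$ on $U$, and let the $f_i$, $i\in S$, be uniform on $[-\delta,\delta]$ with $\delta^2=\eta/M$, independently of each other and of $\tau$. Every edge has an end in $U$, so

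$$(f_i-f_j)^2\le\delta^2\le\eta\sigma^2\le\eta\,\mathrm{var}(Y_i-Y_j).$$

Thus Assumption 2 holds on the support of this measure.

Truncating an estimator to $[1/M,M]$ does not increase its loss, so we may assume that the loss is at most $M^4$. Given $\tau$, the vectors $\boldsymbol Y_S$ and $\boldsymbol Y_U$ are independent. Shifting the uniform law on $[-\delta,\delta]$ by $y$ changes it by at most $|y|/(2\delta)$ in total variation. Hence the law of $\boldsymbol Y_S$ given $\tau$ is within $\alpha t\sqrt M/(2\delta)$ of the uniform law on $[-\delta,\delta]^\alpha$, which is free of $\tau$. Letting $t\to0$, we find that $\sup_\Sigma R(\eta,\Sigma)$ is at least the smallest integrated risk based on $\boldsymbol Y_U$ alone.

Let $p_\tau$ be the $N_k(0,\tau^{-1}I)$ density. Minimizing at each $y$ shows that this smallest risk is

$$\int_{\mathbb R^k}\Big\{g_0(y)-\frac{g_1(y)^2}{g_2(y)}\Big\}dy,\qquad g_j(y)=\int_{1/M}^M\tau^jp_\tau(y)\,\pi_a(d\tau).$$

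The integrand is nonnegative. Under the unrestricted prior $\pi_a$, the posterior of $\tau$ is gamma with shape $a+k/2$, so

$$1-\frac{\{E(\tau\mid y)\}^2}{E(\tau^2\mid y)}=\frac1{a+k/2+1}.$$

By Fatou's lemma as $M\to\infty$, the supremum of $R(\eta,\Sigma)$ over diagonal $\Sigma$ is at least this number. Let $a\to0$. ∎

**Proof of Theorem 5.** Let $\kappa=\max\{\|x\|:x\in[-1,1]^d\}$, and note that $D\sim Vm^d$.

(a) By exchangeability, $E(w_i/W_i)\ge1/(D+1)$. So (2.4) gives $\liminf E(L)/\lambda\ge1$.

For the upper bound, fix an integer $q>\kappa$. Partition the grid into cubes of side $h=\lfloor m/q\rfloor$, indexed by points of $\mathbb Z^d$, allowing incomplete cubes at the boundary. Write $J\approx K$ when $\|J-K\|\le q-\kappa$. In that case every point of cube $J$ is within $h(q-\kappa)+h\kappa\le m$ of every point of cube $K$. Let $D_q$ be the number of integer vectors of norm at most $q-\kappa$.

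Put $\omega_J=\sum_{i\in J}w_i$ and $\Omega_J=\sum_{K\approx J}\omega_K$. Define a stochastic matrix of Metropolis type by

$$p_{JK}=\frac{\omega_K}{\max(\Omega_J,\Omega_K)}\qquad\text{for }K\approx J,\ K\ne J,$$

with the other off-diagonal entries zero and $p_{JJ}=1-\sum_{K\ne J}p_{JK}\ge0$. For $i\in J$ and $j\in K$, set $B_{ij}=\sqrt{w_iw_j}\,p_{JK}/\omega_K$. The matrix $B$ is symmetric, has nonnegative entries, and satisfies $\sum_jB_{ij}\sqrt{w_j}=\sqrt{w_i}$. Therefore $\Sigma^{-1/2}(I-B)\Sigma^{-1/2}\in\mathcal A_+$, and

$$L_+\le\|B\|_F^2=\sum_J\xi_J,\qquad\xi_J=\sum_Kp_{JK}p_{KJ}\in[0,1].$$

Call $J$ interior if every index within distance $2q$ of $J$ belongs to a complete cube. The interior $\xi_J$ have a common distribution. By the law of large numbers, $\omega_K/h^d\to E(w_i)$ in probability for complete cubes. So for interior $J$ and $K\approx J$, both $p_{JK}$ and $p_{KJ}$ tend to $1/D_q$ in probability. Bounded convergence gives $E(\xi_J)\to1/D_q$.

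There are $\{1+o(1)\}nq^d/m^d$ cubes, and the fraction that are not interior tends to zero. Thus $\limsup E(L_+)/\lambda\le Vq^d/D_q$, which tends to 1 as $q\to\infty$.

(b) Let $\Pi(s)$ be the largest number of points in $[0,s]^d$ at mutual distances at least 1. The packing density satisfies $\Pi(s)/s^d\to2^d\Delta/V$ as $s\to\infty$ (Rogers (1964)). We have

$$\Pi\Big(\frac{N-1}{m+2\kappa}\Big)\le\alpha(G)\le\Pi\Big(\frac Nm\Big).$$

The second inequality follows by scaling. For the first, take points of $[1,N]^d$ at mutual distances at least $m+2\kappa$ and round their coordinates down, which changes each distance by at most $\kappa$. Hence $\alpha(G)\sim2^d\Delta\lambda$, and Theorem 1(c) applies.

(c) Fix $\zeta>0$. By the count in (b), there are $\{1+o(1)\}2^d\Delta\lambda/(1+2\zeta)^d$ grid points at mutual distances greater than $(1+2\zeta)m$. Around each of them, form the patch of grid points within distance $\zeta m$. No edge joins two patches, and for large $m$ each patch $K$ has $|K|\ge(\zeta m/\kappa)^d$.

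Take $w_i=\rho$ on the patches and $w_i=1$ elsewhere. Then

$$\sum_{i\in K}\frac{w_i}{W_i}\ge\frac{\rho|K|}{\rho|K|+D}\ge1-\frac{D}{\rho|K|}.$$

Here $D/|K|$ is bounded by a constant that depends only on $\zeta$ and the norm. Apply (2.4), choosing first $\zeta$ small and then $\rho$ large. ∎

**Proof of Corollary 1.** Let $H=A_*^{1/2}\Sigma A_*^{1/2}$ and $\bar P=I-P$. By (2.1) and the cyclic property of the trace, $\ell(A_*)=\|I-H\|_F^2$ and

$$\ell(A_X)=\|I-\bar PH\bar P\|_F^2=\mathrm{rank}(P)+\|\bar P(I-H)\bar P\|_F^2\le p+L_+.$$

This is less than $n$ by Theorem 2, so $A_X\ne0$. With $\nu=n-L_+\ge k$, we obtain $\nu(A_X)\ge n-\ell(A_X)\ge\nu-p\ge k-p$.

By (2.1) again, $\mathrm{tr}(A_X\Sigma)\ge(\nu-p)/2$. By (5.4), $0\le\boldsymbol f^TA_X\boldsymbol f\le\boldsymbol f^TA_*\boldsymbol f\le\eta\sigma^2\nu$. The bias bound follows because $\nu/(\nu-p)\le k/(k-p)$. ∎
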